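# On the regularization needed by a derivative-free HS type method for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Chen proposed a derivative-free three-term Hestenes-Stiefel (HS) method for symmetric nonlinear equations, in which the secant vector is regularized by a constant $\mu>0$. We determine how far this regularization can be reduced. Replace $\mu$ by a nonincreasing sequence $\mu_k\ge0$, and let the line search tolerances be nonincreasing and summable. Then the iterates have a stationary limit point for every symmetric system with a bounded level set and a locally Lipschitz Jacobian if and only if $\sum\mu_k=\infty$. For each summable sequence, including $\mu_k\equiv0$, and all line search parameters, we construct two equations on which the method converges to a nonstationary point from an open set of starting points. For a small constant $\mu$, the worst-case number of iterations to reach stationarity $\eta$ has exact order $\mu^{-1}\eta^{-2}$ as $\eta\to0$. We also disprove the global convergence claimed for the norm descent variant.

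**Keywords.** HS method, symmetric nonlinear equations, regularization, counterexample, worst-case complexity.

**AMS subject classification.** 65H10, 65K05, 90C30.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with symmetric Jacobian $J(x)$. We consider the equations $F(x)=0$ and the merit function

$$f(x)=\tfrac12\|F(x)\|^2,\qquad \nabla f(x)=J(x)F(x).$$

Li and Fukushima [8] used the symmetry to approximate both $\nabla f$ and a Gauss-Newton secant vector by differences of $F$. Zhou and Chen [14] inserted these approximations into the three-term HS direction of Zhang, Zhou and Li [13], and regularized the secant vector by a small constant $\mu>0$ as in [9]. They proved that $\nabla f(x_k)\to0$.

In [14], $\mu$ is introduced to keep a denominator positive. It also enters the analysis, which bounds the stepsizes below by a multiple of $\mu^2$. That argument gives $O(\mu^{-2}\eta^{-2})$ iterations to reach $\|\nabla f(x_k)\|\le\eta$. For a variable parameter it requires $\sum\mu_k^2=\infty$. It is natural to ask whether the regularization is needed when the denominator is already positive, and what its true cost is.

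We answer both questions for nonincreasing parameter sequences and systems with a bounded level set and a locally Lipschitz Jacobian.

- The property $\liminf\|\nabla f(x_k)\|=0$ holds for all such systems exactly when $\sum\mu_k=\infty$. Otherwise the whole sequence can converge to a nonstationary point, in two variables and from an open set of starting points. The example depends on the parameters of the method.
- For small constant $\mu$, and $\eta$ small enough in terms of $\mu$, the worst-case iteration count has exact order $\mu^{-1}\eta^{-2}$. Without the two HS terms, $O(\eta^{-2})$ iterations suffice.

The closest earlier results are the following. Powell [11] and Diao [5] gave failures of the classical HS method in nonconvex minimization. These concern exact local line searches and differences of true gradients. Powell [10] and Byrd, Marazzi and Nocedal [1] studied Newton iterations that converge to a nonstationary point with singular Jacobian. Our example shows that a conjugate gradient method can inherit this failure through the Gauss-Newton secant vector, although its directions satisfy the sufficient descent identity.

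On the complexity side, the order $\eta^{-2}$ is sharp for steepest descent [3] and, in a related stationarity measure, for Gauss-Newton type methods [12]. A bound $O(\eta^{-2}|\log\eta|)$ is known for a class of derivative-free nonmonotone methods [6]. Das Gupta et al. [4] found examples on which conjugate gradient methods do no better than steepest descent over a few iterations. None of these results determines the dependence on the regularization.

Section 2 states the method. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 treats the norm descent variant.

## 2 Motivation and the algorithm

Write $F_k=F(x_k)$ and

$$g_k=\frac{F(x_k+\epsilon_kF_k)-F_k}{\epsilon_k},\quad s_k=x_{k+1}-x_k,\quad \delta_k=F_{k+1}-F_k,\quad y_k=F(x_k+\delta_k)-F_k.$$

The method of [14] uses the three-term HS formula with the vector

$$\gamma_k=y_k+\big(\max\{0,-s_k^Ty_k/\|s_k\|^2\}+\mu\big)s_k.$$

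The multiple of $s_k$ cancels in the numerator of that formula. With $\mu_k$ in place of $\mu$, the direction is therefore

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{(s_ky_k^T-y_ks_k^T)g_{k+1}}{D_k},\tag{2.1}$$

where

$$D_k=\max\{0,s_k^Ty_k\}+\mu_k\|s_k\|^2 .$$

If $D_k=0$ we set $d_{k+1}=-g_{k+1}$. This never happens in our examples. In all cases $g_k^Td_k=-\|g_k\|^2$.

**Algorithm 2.1**

**Step 1.** Choose $x_0$, constants $\sigma,r\in(0,1)$, a nonincreasing sequence $\mu_k\ge0$, and a nonincreasing sequence $\epsilon_k>0$ with $\sum\epsilon_k\le\epsilon<\infty$. Set $k=0$.

**Step 2.** Form $d_k$ from (2.1).

**Step 3.** Take as $\alpha_k$ the largest $\alpha\in\{1,r,r^2,\dots\}$ such that

$$f(x_k+\alpha d_k)-f(x_k)\le-\sigma\alpha\|g_k\|^2+\epsilon_kf(x_k).\tag{2.2}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

**Remark 2.1** The choice $\mu_k\equiv\mu$ gives Algorithm 2.1 of [14]. If $\mu_k\equiv0$ and $s_k^Ty_k>0$, then (2.1) is the unregularized direction (2.9) of [14].

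Both of our main results come from the relation $y_k\approx J(x_k)^2s_k$ for short steps. Since $J^2$ is positive semidefinite, a short step gives $\|d_{k+1}\|/\|g_{k+1}\|=O(\mu_k^{-1/2})$ instead of $O(\mu_k^{-1})$. This leads to the upper bounds. On the other hand, $J^2$ omits the curvature $\sum_iF^{(i)}\nabla^2F^{(i)}$, which the line search does see. The iterates can then oscillate along an approximate null vector of $J$ while the gradient stays large. This leads to the examples.

## 3 Global convergence and complexity properties

Let $\Omega=\{x\mid f(x)\le e^\epsilon f(x_0)\}$ and $B=e^{\epsilon/2}\|F_0\|$.

**Assumption 3.1**

(i) The set $\Omega$ is bounded.

(ii) The Jacobian is symmetric, and it is Lipschitz continuous on bounded sets.

Let $M>0$ bound $\|J\|$, and let $L>0$ be a Lipschitz constant of $J$, on a ball containing all points within distance $r^{-1}\operatorname{diam}\Omega+(2+\epsilon)B$ of $\Omega$. This ball contains every point used below. The positive constants $c_i,C_i$ of this section depend only on $\sigma,r,\epsilon$ and upper bounds for $\mu_0,M,L,\|F_0\|$. Put $T_k=\|d_k\|/\|g_k\|\ge1$, with $T_k=1$ if $g_k=0$.

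**Lemma 3.1.** *Under Assumption 3.1, all iterates lie in $\Omega$, and*

$$\sum_{k=0}^\infty\alpha_k\|\nabla f(x_k)\|^2\le C_1,\qquad \alpha_k\ge c_1T_k^{-2}.\tag{3.1}$$

**Proof.** By (2.2), $f(x_{k+1})\le(1+\epsilon_k)f(x_k)$. Hence $x_k\in\Omega$ and $\|F_k\|\le B$. The definition of $g_k$ then gives

$$\|g_k\|\le MB,\qquad \|g_k-\nabla f(x_k)\|\le L\epsilon_kf(x_k).\tag{3.2}$$

Summing (2.2), we get $\sigma\sum\alpha_k\|g_k\|^2\le(1+\epsilon)B^2/2$. With (3.2), $\alpha_k\le1$ and $\sum\epsilon_k^2\le\epsilon^2$, this proves the first inequality.

If $\alpha_k<1$, the step $s=s_k/r$ was rejected. By (3.2) and $L\|s\|\le1+L^2\|s\|^2/4$,

$$\begin{aligned}f(x_k+s)-f(x_k)&\le\nabla f(x_k)^Ts+\tfrac12(M^2+LB)\|s\|^2\\&\le g_k^Ts+\epsilon_kf(x_k)+L_1\|s\|^2,\end{aligned}$$

where $L_1=(M^2+LB)/2+L^2\epsilon B^2/8$. Comparison with (2.2) gives $\alpha_k>r(1-\sigma)/(L_1T_k^2)$. Take $c_1=\min\{1,r(1-\sigma)/L_1\}$. □

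**Lemma 3.2.** *Under Assumption 3.1, if $\mu_k>0$, then*

$$T_{k+1}\le1+\frac{M}{\sqrt{\mu_k}}+C_2\frac{\alpha_k}{\mu_k}T_k.\tag{3.3}$$

**Proof.** We may assume $s_k\ne0$. Let

$$A=\int_0^1J(x_k+ts_k)\,dt,\qquad \bar A=\int_0^1J(x_k+t\delta_k)\,dt.$$

Then $\delta_k=As_k$, $y_k=\bar A\delta_k$ and $\|A-\bar A\|\le\frac12L(1+M)\|s_k\|$. Put $b=\|\delta_k\|/\|s_k\|$. Since $\bar A$ is symmetric,

$$s_k^Ty_k=(\bar As_k)^T\delta_k\ge\big(b^2-\tfrac12L(1+M)b\|s_k\|\big)\|s_k\|^2 .$$

Also $\|s_ky_k^T-y_ks_k^T\|\le\|s_k\|\|y_k\|$, so $T_{k+1}-1\le Mb\|s_k\|^2/D_k$.

If $b\ge L(1+M)\|s_k\|$, the last quantity is at most $Mb/(b^2/2+\mu_k)\le M/\sqrt{\mu_k}$. Otherwise it is at most $ML(1+M)\|s_k\|/\mu_k$, and $\|s_k\|\le MB\alpha_kT_k$ by (3.2). □

Inequality (3.3) allows $T_{k+1}$ to be much larger than $\mu_k^{-1/2}$, but only at the price of large earlier stepsizes. We exploit this with a logarithmic potential, in the spirit of the averaging arguments used for quasi-Newton methods [2].

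**Lemma 3.3.** *Under Assumption 3.1, if all $\mu_k$ are positive, then*

$$\sum_{k=0}^N\alpha_k\ge c_2\sum_{k=0}^N\mu_k\qquad\text{for all }N\ge0.\tag{3.4}$$

**Proof.** Let $t_k=\alpha_k/\mu_k$, $M_1=\sqrt{\mu_0}+M$ and $Z_k=\max\{T_k\sqrt{\mu_k},M_1\}$. By (3.1), $t_k\ge c_1Z_k^{-2}$. By (3.3) and $\mu_{k+1}\le\mu_k$, we have $Z_{k+1}\le M_1+C_2t_kZ_k$. Therefore

$$\frac{Z_{k+1}}{Z_k}\le M_1\sqrt{t_k/c_1}+C_2t_k\le\frac12+C_3t_k,\qquad C_3=\frac{M_1^2}{2c_1}+C_2 .$$

It follows that $\ln Z_{k+1}-\ln Z_k\le C_3t_k-\frac12$. Since $Z_{N+1}\ge M_1=Z_0$, summation gives

$$\sum_{k=0}^N(t_k-c_2)\ge0\quad\text{for all }N,\qquad c_2=\frac1{2C_3}.$$

The weights $\mu_k$ are nonincreasing, so summation by parts yields $\sum_{k\le N}\mu_k(t_k-c_2)\ge0$. □

**Theorem 3.1.** *Under Assumption 3.1, if all $\mu_k$ are positive, the iterates of Algorithm 2.1 satisfy*

$$\min_{0\le k\le N}\|\nabla f(x_k)\|^2\le\frac{C_1}{c_2\sum_{k=0}^N\mu_k}.$$

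*If $\sum\mu_k=\infty$, then $\liminf\|\nabla f(x_k)\|=0$. If $\mu_k\equiv\mu$, an iterate with $\|\nabla f(x_k)\|\le\eta$ is found within $C_1/(c_2\mu\eta^2)$ iterations.*

**Proof.** Combine (3.4) with the first inequality of (3.1). □

## 4 Nonconvergence and a lower bound

Fix $\sigma,r\in(0,1)$. Unless stated otherwise, constants in this section, including those in $O(\cdot)$, depend only on $\sigma$ and $r$.

In the plane, write $x=(u,w)$ and denote components of other vectors by superscripts. Formula (2.1) becomes

$$d_k=-g_k+\tau_k\big(g_k^{(2)},-g_k^{(1)}\big),\qquad \tau_0=0,\quad\tau_{k+1}=\frac{\det(s_k,y_k)}{D_k}.\tag{4.1}$$

We shall produce a stable oscillation in $u$ of width $\ell$, with $|\tau_k|\approx1/\ell$ and $\alpha_k=\ell^2$. A switch depending on $w$ will move the iterates to a narrower oscillation once $\mu_k$ and $\epsilon_k$ are small enough.

Put

$$\lambda=r^3,\quad \ell_j=\lambda^j,\quad p_1=-\frac{r}{1+r+r^2},\quad p_2=p_1+1,\quad p_3=p_1+r .$$

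Then

$$\lambda p_1=p_3-r^2,\qquad -\tfrac13<p_1<0<\lambda p_2<p_3<p_2<1.$$

Let $I=(p_1-\frac{1-r}2,\ p_2+\frac{1-r}2)$.

Call a function $V$ on $\mathbb R$ *self-similar* if it is smooth off the origin and $V(\lambda t)=\lambda^2V(t)$. Such a function has a Lipschitz derivative and satisfies $V(t)=O(t^2)$ and $V'(t)=O(|t|)$. The ordering of the points $p_i$ allows us to fix the following functions.

- $V_0$ is self-similar, nonincreasing for $t<0$ and nondecreasing for $t>0$. It equals $1$ near $p_1$ and $p_2$, equals $\lambda$ near $p_3$, and exceeds $1$ at both ends of $I$.
- $V_1$ is self-similar. It equals $-(t-p_i)^2/2$ near $p_i$ for $i=1,2$, and $(1-\lambda)(t-p_3)$ near $p_3$.
- $\psi$ is smooth, has compact support in $(p_3,p_3/\lambda)$, and equals $2(t-p_2)$ near $p_2$.
- $\chi:\mathbb R\to[0,1]$ is smooth, equals $0$ for $t\le0$, and equals $1$ for $t\ge1$.

For an integer $j_0$ and real numbers $e_j$, to be chosen later, define

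$$\chi_j(w)=\chi\Big(\frac{e_j-w}{\ell_j}\Big),\qquad S(u,w)=\sum_{j\ge j_0}\ell_j^3\,\psi(u/\ell_j)\,\chi_j(w).$$

The terms have disjoint supports and uniformly bounded third derivatives. Moreover $\|\nabla S\|\le C_0u^2$, where $C_0$ does not depend on $j_0$ or the $e_j$.

Let $V=hV_0+V_1$. The ratio $V_0(t)/t^2$ is bounded below by a positive constant, and so is $(V_0(t)-1)/t^2$ outside $I$. We can thus fix $h$ so large that $\lambda(1-\lambda)h\ge2$, that $V(t)\ge(C_0+1)t^2$ for all $t$, and that

$$V(t)\ge h+3C_0t^2+8|t|+13\qquad\text{for }t\notin I.\tag{4.2}$$

For $K\ge1$, set

$$\Psi(u,w)=\int_0^uV(t)\,dt+S(u,w),\qquad F(u,w)=\Big(K+\frac{\Psi_u}K,\ w+\frac{\Psi_w}K\Big).\tag{4.3}$$

This $F$ is the gradient of $Ku+w^2/2+\Psi/K$. We have $\nabla\Psi=O(u^2)$ and $\nabla^2\Psi=O(|u|)$. The Jacobian

$$J=\operatorname{diag}(0,1)+K^{-1}\nabla^2\Psi$$

is symmetric and has Lipschitz constant $O(1/K)$ on $\mathbb R^2$. Since $\Psi_u\ge u^2$ and $|\Psi_w|\le C_0u^2$, all level sets of $f$ are bounded.

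Define the *state at scale $\ell$* and a family of model maps by

$$\xi_k=\Big(\frac{u_k}{\ell},\frac1{\ell\tau_k}\Big),\qquad \Phi_a(U,Q)=\Big(U+\frac aQ,\ -Q-V'(U)\Big).$$

For $z_1=(p_1,1)$, $z_2=(p_2,-1)$ and $z_3=(p_3,-1)$, we have

$$\Phi_1(z_1)=z_2,\quad\Phi_1(z_2)=z_1,\quad\Phi_r(z_1)=z_3,\quad\Phi_{r^2}(z_3)=\lambda z_1 .\tag{4.4}$$

The state $\lambda z_1$ at scale $\ell_j$ is the state $z_1$ at scale $\ell_{j+1}$.

**Lemma 4.1.** *There is $\rho>0$ with the following property for the system (4.3). Let $\ell=\ell_j$ with $j\ge j_0$. Suppose that $\|\xi_k-z_i\|\le\rho$ for some $i\in\{1,2,3\}$, and that*

$$\omega:=K^{-1}+\ell+|w_k-1|+\frac{\mu_k+K^2\epsilon_k}{\ell^2}\le\rho .\tag{4.5}$$

*Then $\alpha_k=a\ell^2$, where $a$ is as follows.*

(i) *If $i=1$, then $a\in\{1,r\}$. Here $a=1$ if $w_k\ge e_j+2\ell^2$, and $a=r$ if $w_k\le e_j-\ell$.*

(ii) *If $i=2$, then $a=1$. If $i=3$, then $a=r^2$.*

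*Furthermore,*

$$s_k^Ty_k>0,\qquad \tfrac12r^5\ell^2\le w_k-w_{k+1}\le2\ell^2,\qquad \xi_{k+1}=\Phi_a(\xi_k)+O(\omega).\tag{4.6}$$

**Proof.** Write $\xi_k=(U,Q)$. We decrease $\rho$ whenever necessary.

*The direction.* Near the three points $\ell p_i$ we have $S_{uu}=0$, so $\Psi_{uu}(x_k)=\ell V'(U)$. Hence

$$J(x_k)F_k=\big(\ell V'(U)+O(\ell/K),\ w_k+O(\ell)\big).$$

The difference quotient $g_k$ differs from this by $O(K\epsilon_k)$. Thus

$$g_k=\big(\ell V'(U)+O(\omega\ell),\ 1+O(\omega)\big),\tag{4.7}$$

and (4.1) gives

$$\ell d_k^{(1)}=\frac1Q+O(\omega),\qquad d_k^{(2)}=-\frac{Q+V'(U)}Q+O(\omega).\tag{4.8}$$

In particular $d_k^{(2)}=-1+O(\rho)$ for $i=1,2$, and $d_k^{(2)}=-\lambda+O(\rho)$ for $i=3$.

*Long trial steps.* Since $\ell^2$ is a power of $r$, the trial stepsizes are $a\ell^2$ with $a=\ell^{-2},\dots,r^{-1},1,r,\dots$. Denote the trial point by $x'=(\ell X,w')$, and put $\Delta=(f(x')-f(x_k))/\ell^2$. The test (2.2) reads

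$$\Delta\le-\sigma a(1+O(\omega))+O(\omega).\tag{4.9}$$

Call the trial step long if $a\ge r^{-1}$ for $i=1,2$, or $a\ge1$ for $i=3$. For a long step, (4.8) shows that $X\notin I$, $a\le2|X|+2$ and $|w'-w_k|\le2a\ell^2$. At $x_k$ we have

$$0\le\Psi_u\le(h+3)\ell^2,\qquad |\Psi_w|/K\le\ell^2/2,\qquad 0\le F_k^{(2)}\le2.$$

From $f(x')-f(x_k)\ge F_k^T(F(x')-F_k)$ and (4.2), we get

$$\Delta\ge\big(V(X)-C_0X^2-h-3\big)-4a-2C_0X^2-1\ge1 .$$

So every long step is rejected.

*The remaining trial steps.* For $u=O(\ell)$ and bounded $w$,

$$f=\tfrac12K^2+\tfrac12w^2+\Psi_u+O(\ell^2/K).$$

This gives the following values, up to errors $O(\rho)$.

| $i$ | $a$ | $X$ | $\Delta$ |
|---|---|---|---|
| 1 | $1$ | $p_2$ | $2\chi_j(w')-1$ |
| 1 | $r$ | $p_3$ | $-(1-\lambda)h-r$ |
| 2 | $1$ | $p_1$ | $-2\chi_j(w_k)-1$ |
| 3 | $r$ | $p_1$ | $(1-\lambda)h-r\lambda$ |
| 3 | $r^2$ | $\lambda p_1$ | $-\lambda(1-\lambda)h-r^2\lambda$ |

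By (4.9) and $\sigma<1$, the second, third and fifth trials are accepted, and the fourth is rejected. The first is accepted if $\chi_j(w')=0$ and rejected if $\chi_j(w')=1$. For that trial $w_k-2\ell^2\le w'\le w_k$. This proves (i) and (ii). The bounds on $w_k-w_{k+1}$ follow from (4.8).

*The next state.* We have $\delta_k=(0,s_k^{(2)})+O(\ell^2/K)$ and $y_k=J(x_k)\delta_k+O(\ell^4/K)$. Therefore

$$y_k=\big(O(\omega\ell^3),\ s_k^{(2)}+O(\omega\ell^2)\big).\tag{4.10}$$

The numbers $|s_k^{(1)}|$ and $|s_k^{(2)}|$ have exact orders $\ell$ and $\ell^2$. Hence $s_k^Ty_k>0$, and

$$D_k=(s_k^{(2)})^2(1+O(\omega)),\qquad\det(s_k,y_k)=s_k^{(1)}s_k^{(2)}(1+O(\omega)).$$

Thus $1/(\ell\tau_{k+1})=d_k^{(2)}/(\ell d_k^{(1)})+O(\omega)$. With (4.8), this proves the last relation in (4.6). □

The next lemma shows that the errors do not accumulate.

**Lemma 4.2.** *There is $\rho_1\in(0,\min\{\rho,1\})$ such that the following holds at scale $\ell=\ell_j$, provided $\omega\le\omega_0:=\rho_1^2$ at the iterations involved. If $\|\xi_k-z_1\|\le\rho_1$ and $\alpha_k=\ell^2$, then $\|\xi_{k+2}-z_1\|\le\rho_1$. If in addition $\alpha_{k+2}=r\ell^2$, then $\|\xi_{k+4}-\lambda z_1\|\le\lambda\rho_1$. Lemma 4.1 applies at the intermediate iterations.*

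**Proof.** Since $V''(p_1)=V''(p_2)=-1$,

$$\Phi_1'(z_1)=\Phi_1'(z_2)=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.$$

The square of this matrix is zero, so $\Phi_1\circ\Phi_1$ has zero derivative at its fixed point $z_1$. Lemma 4.1 and (4.4) give

$$\xi_{k+1}=z_2+O(\rho_1),\qquad \xi_{k+2}=\Phi_1(\Phi_1(\xi_k))+O(\omega_0)=z_1+O(\rho_1^2).$$

If $\alpha_{k+2}=r\ell^2$, they also give $\xi_{k+3}=z_3+O(\rho_1^2)$ and $\xi_{k+4}=\lambda z_1+O(\rho_1^2)$. The assertions follow for small $\rho_1$. □

We can now show that the condition $\sum\mu_k=\infty$ cannot be weakened.

**Theorem 4.1.** *Let the parameters of Algorithm 2.1 be given, with $\sum\mu_k<\infty$. There are a mapping $F:\mathbb R^2\to\mathbb R^2$ and a nonempty open set of starting points with the following properties. The Jacobian is symmetric and globally Lipschitz, and all level sets of $f$ are bounded. From each of these starting points, $s_k^Ty_k>0$ for all $k$, and $x_k$ converges to a point $x^*$ with $\|\nabla f(x^*)\|\ge3/4$.*

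**Proof.** *Choice of the switches.* Fix $K=4/\omega_0$. The sequence $\nu_k=\mu_k+K^2\epsilon_k$ is nonincreasing and summable. Let $n_j$ be the number of indices $k$ with $\nu_k>\omega_0\ell_j^2/4$. Then $\nu_k\le\omega_0\ell_j^2/4$ for $k\ge n_j$. Interchanging the order of summation,

$$\sum_{j\ge0}n_j\ell_j^2\le\frac{4}{\omega_0(1-\lambda^2)}\sum_{k\ge0}\nu_k<\infty .$$

Hence $b_j=2(n_{j+1}+1)\ell_j^2$ is summable. Choose $j_0$ with $\sum_{j\ge j_0}(b_j+2\ell_j)\le\omega_0/8$, and define

$$\bar w_{j_0}=1-\omega_0/8,\qquad e_j=\bar w_j-b_j,\qquad\bar w_{j+1}=e_j-2\ell_j .$$

Then $\bar w_j\ge1-\omega_0/4$ and $\ell_j\le\omega_0/16$ for all $j\ge j_0$. This completes the definition of (4.3).

*Passage to the next scale.* Say that the method *enters level $j$* at iteration $k$ if $k\ge n_j$, $\bar w_j\le w_k\le1+\omega_0/8$, and the state at scale $\ell_j$ is within $\rho_1$ of $z_1$. Suppose this happens, and put $\ell=\ell_j$. As long as $w$ stays above $\bar w_{j+1}$, each term in (4.5) is at most $\omega_0/4$, so Lemmas 4.1 and 4.2 apply.

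For $0\le i\le n_{j+1}$, induction gives

$$w_{k+i}\ge\bar w_j-2i\ell^2\ge e_j+2\ell^2,$$

so these steps have $a=1$. The state alternates between neighborhoods of $z_1$ and $z_2$ until a step has $a=r$. Such a step must occur, since $w$ drops by at least $r^5\ell^2/2$ at each iteration.

Two iterations before that step we had $w>e_j-\ell$, by Lemma 4.1(i). Two iterations after it we therefore have $w>e_j-\ell-8\ell^2\ge\bar w_{j+1}$. By Lemma 4.2 the method then enters level $j+1$.

Consequently, once the method enters level $j_0$, it enters every later level. Then $u_k\to0$, and $w_k$ decreases to some $w^*\ge3/4$. At $x^*=(0,w^*)$ we have $J=\operatorname{diag}(0,1)$ and $\nabla f=(0,w^*)$. From the entry into level $j_0$ onward, $F$ is evaluated only in the half-plane $w<2$.

*The first iterations.* Let $m=\max\{1,n_{j_0}\}$ and $\ell=\ell_{j_0}$. We change $F$ on a compact subset of $\{w>2\}$ so that level $j_0$ is entered at iteration $m$. Prescribe

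$$x_k=(k,3),\quad F_k=(R_k,1)\quad(0\le k<m),\qquad x_m=(\ell p_1,1).$$

The value $F_m$ is given by (4.3), and its second component is also $1$. These data determine $s_k$ and $\delta_k$ for $k<m$. Put $y_k=s_k$ for $k<m-1$, and

$$y_{m-1}=s_{m-1}+\frac{1+\mu_{m-1}}{\ell}\big(-s_{m-1}^{(2)},\,s_{m-1}^{(1)}\big).$$

For $k<m$, prescribe also

$$F(x_k+\epsilon_kF_k)=F_k-\epsilon_ks_k,\qquad F(x_k+\delta_k)=F_k+y_k .$$

Choose $R_{m-1},\dots,R_0$ successively so large that the $3m$ points $x_k$, $x_k+\epsilon_kF_k$, $x_k+\delta_k$ are distinct and $f(x_{k+1})-f(x_k)<-\|s_k\|^2$. All these points have $w\ge3$. Using smooth cutoffs on small disjoint discs, replace the potential near each point by an affine function with the prescribed gradient. This preserves symmetry, the Lipschitz property and boundedness of the level sets.

For $k<m$ the method now has $\tau_k=0$, $d_k=-g_k=s_k$ and $\alpha_k=1$. Moreover $\tau_m=1/\ell$, so $\xi_m=z_1$. During these steps (2.2) holds strictly and $s_k^Ty_k>0$. By continuity, every nearby starting point also enters level $j_0$ at iteration $m$. □

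Theorems 3.1 and 4.1 give the following characterization.

**Corollary 4.1.** *Fix the parameters of Algorithm 2.1. The relation $\liminf\|\nabla f(x_k)\|=0$ holds for all systems and starting points satisfying Assumption 3.1 if and only if $\sum\mu_k=\infty$.*

**Remark 4.1** For $\mu_k=(k+1)^{-p}$, the exact condition is $p\le1$, whereas the estimates of [14] reach only $p\le1/2$. The case $\mu_k\equiv0$ shows that the unregularized direction can fail even when it is well defined at every iteration.

For constant $\mu$ we use a single oscillation of width about $\sqrt\mu$. To make it last long enough, we replace the residual $w$ by a spiral, which has nearly unit speed but slowly varying norm.

**Theorem 4.2.** *Let $\sigma,r$ and $\{\epsilon_k\}$ be as in Algorithm 2.1. There are positive constants $\bar\mu,c,\bar M$, depending only on $\sigma,r,\epsilon$, with the following property. For each $\mu\in(0,\bar\mu]$ and all sufficiently small $\eta>0$, there are $F:\mathbb R^4\to\mathbb R^4$ and $x_0$ satisfying Assumption 3.1 such that:*

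(i) *$\|F_0\|$, $\sup_x\|J(x)\|$ and the global Lipschitz constant of $J$ are at most $\bar M$;*

(ii) *Algorithm 2.1 with $\mu_k\equiv\mu$ has $\|\nabla f(x_k)\|>\eta$ for all $k\le c\mu^{-1}\eta^{-2}$.*

**Proof.** Choose $\ell=\ell_j$ with

$$4\mu/\omega_0\le\ell^2<4\mu/(\omega_0\lambda^2).$$

For small $\bar\mu$ we have $\ell\le\omega_0/8$ and $h\ell^2\le1/2$. Put $K=1/(3\eta)$, which we may take as large as we wish for fixed $\mu$. We first build a system with $\|\nabla f(x_k)\|\ge1/2$, and then rescale it.

Let $u^*=1+\ell p_1$. Define $\Gamma(u,w)$ as

$$\tfrac12(u-u^*)^2-(1-\ell)(u-u^*)w$$

times a fixed smooth cutoff centered at $(u^*,0)$. The cutoff equals $1$ near its center and vanishes at distance at least $1/4$. Fix $H\ge3+\sup|\Gamma_u|$, independent of $\ell$. Let $W=\zeta\cdot(V-H)$, where $\zeta:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Then

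$$W(u)+\Gamma_u(u,w)+H\ge\min\{V(u),3\}.\tag{4.11}$$

For $x=(u,w,v)\in\mathbb R\times\mathbb R\times\mathbb R^2$, let $F=\nabla\phi$, where

$$\phi=Ku+\frac1K\Big(\int_0^uW(t)\,dt+\Gamma(u,w)\Big)+v^TG(w),\qquad G(w)=\Big(K+\frac wK\Big)\Big(\cos\frac wK,\ \sin\frac wK\Big).$$

For $|w|\le3K^2$,

$$G^TG'=1+w/K^2,\qquad\|G'\|^2=K^{-2}+(1+w/K^2)^2,\qquad G''=O(1/K).\tag{4.12}$$

At every iterate below, $v=0$ and $\nabla\Gamma=0$. Hence $F_k=(K+W(u_k)/K,\ 0,\ G(w_k))$. The points $x_k+\epsilon_kF_k$ and $x_k+\delta_k$ then have the same $w$ as $x_k$, so the $v$-components of $g_k$ and $y_k$ vanish. The method therefore stays in the plane $v=0$ and obeys (4.1). We omit the $v$-components.

*The first iterations.* Let $m=\lceil K^2\rceil$. Start at $(u^*,w_0)$, where $K^2+w_0=K^2(1-K^{-2})^{-m}$. For large $K$ we have $w_0\le2K^2$. Induction shows that, for $k<m$,

$$u_k=u^*,\qquad w_k=K^2\big((1-K^{-2})^{k-m}-1\big)>1,\qquad d_k=-g_k=-(0,\,1+w_k/K^2).$$

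Indeed, the unit step changes $f$ by $-(1-\frac1{2K^2})\|g_k\|^2$ and is accepted. The vector $y_k$ is parallel to $s_k$, so $\tau_{k+1}=0$. Thus $x_m=(u^*,0)$.

Since $\{\epsilon_k\}$ is nonincreasing and summable, $K^2\epsilon_m\to0$ as $K\to\infty$. The difference quotient at $x_m$ is therefore taken where $\Gamma$ is quadratic, and $g_m=(1,\ell)$ exactly. The unit step changes $f$ by $-H+h\ell^2-\ell+O(K^{-2})<-2$, so it is accepted. It leads to $x_{m+1}=(\ell p_1,-\ell)$, with $y_m=(0,-\ell)+O(1/K)$. Hence

$$\frac1{\ell\tau_{m+1}}\longrightarrow1+\frac{\mu(1+\ell^2)}{\ell^2}\in[1,1+\omega_0/2]\qquad(K\to\infty).$$

Thus $\|\xi_{m+1}-z_1\|\le\rho_1$ for large $K$.

*The oscillation.* Suppose that $k>m$, $-\omega_0K^2/4\le w_k\le0$, and $\xi_k$ is within $\rho$ of $z_1$ or $z_2$. Define $\omega$ by (4.5) with $|w_k|/K^2$ in place of $|w_k-1|$. Then $\omega\le\omega_0$ for large $K$. We check the estimates used in Lemma 4.1.

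First,

$$g_k=\big(W'(u_k)(1+W(u_k)/K^2)+O(K\epsilon_k),\ 1+w_k/K^2\big),$$

which gives (4.7), (4.8) and (4.9). Next, for a long trial step $\alpha=a\ell^2\le1$, inequality (4.11) gives

$$f(x')-f(x_k)\ge\min\{\ell^2V(X),3\}-h\ell^2-2\alpha-O(K^{-2})\ge\ell^2,$$

where we used (4.2) and $a\le2|X|+2$. So long steps are rejected. For $a=1$ we have $\Delta=-1+O(\rho)$, and the step is accepted. Finally,

$$y_k=\big(O(\ell^3/K^2),\ G'(w_k)^T(G(w_{k+1})-G(w_k))\big),$$

which gives (4.10) by (4.12).

The constants in these estimates depend only on $\sigma$ and $r$. We may therefore suppose that $\rho$ and $\rho_1$ were chosen to serve this system too. Then (4.6) and the first assertion of Lemma 4.2 hold, with $a=1$ at every step.

The oscillation thus continues while $w_k\ge-\omega_0K^2/4$. For large $K$ this takes at least

$$\frac{\omega_0K^2}{10\ell^2}\ge\frac{\omega_0^2\lambda^2}{360\,\mu\eta^2}$$

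iterations. Throughout, $\|\nabla f(x_k)\|\ge1/2$: at $x_m$ the gradient is $(1,\ell)$, and at every other iterate its $w$-component is $1+w_k/K^2$.

*Rescaling.* Replace $F(x)$ by $F(Kx)/K$. The iterates and the vectors $g_k,d_k,y_k,\nabla f(x_k)$ are divided by $K$, and the stepsizes are unchanged. The gradient norms are now at least $1/(2K)>\eta$. The new potential is

$$u+K^{-3}\Big(\int_0^{Ku}W(t)\,dt+\Gamma(Ku,Kw)\Big)+(1+w/K)\big(v^{(1)}\cos w+v^{(2)}\sin w\big).$$

The iterations considered evaluate $F$ only where $|w|\le3K$ and $\|v\|\le3(2+\epsilon)$. Multiply the last term by a fixed smooth cutoff in $(w/K,v)$ that equals $1$ on a neighborhood of this region. The gradient, the Hessian and the Lipschitz constant of the Hessian are then bounded independently of $K$ and $\ell$.

To bound the level sets, add $\sum_{i=1}^4\Theta(|x^{(i)}|-\Lambda)$ to the potential, where $\Theta''=\chi$ and $\Theta=0$ on $(-\infty,0]$. For large $\Lambda$, this does not affect the finitely many evaluations considered. The added term has Hessian and third derivatives bounded independently of $\Lambda$. This proves (i) and (ii). □

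**Remark 4.2** The proof of Lemma 3.1 also applies to $d_k=-g_k$, for which $T_k=1$. That method needs only $O(\eta^{-2})$ iterations on the systems of Theorem 4.2. On these systems, the HS terms therefore slow the method by a factor of order at least $1/\mu$.

## 5 The norm descent case

Algorithm 4.1 of [14] uses $g_k(\alpha)=(F(x_k+\alpha F_k)-F_k)/\alpha$ in place of $g_k$, which gives a direction $d_k(\alpha)$. It tests

$$f(x_k+\alpha d_k(\alpha))-f(x_k)\le-\sigma\alpha\|g_k(\alpha)\|^2 .\tag{5.1}$$

If (5.1) holds for $\alpha=1$, it sets $x_{k+1}=x_k+d_k(1)$. Theorem 4.1 of [14] asserts, without proof, that $\nabla f(x_k)\to0$ when the level set is bounded and the Jacobian is Lipschitz. This assertion fails for every value of $\mu$.

**Theorem 5.1.** *Let $F(x)=x^2+7/16$ on $\mathbb R$. For all $\sigma,r\in(0,1)$, $\mu>0$ and $x_0\in(-1/3,-1/4)$, the iterates of Algorithm 4.1 of [14] converge to $-1/4$, where $f'=-1/4$.*

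**Proof.** In one dimension the two HS terms cancel. Hence $d_k(1)=-g_k(1)$, and

$$g_k(1)=F_k(2x_k+F_k)=q(x_k)\big(x_k+\tfrac14\big),\qquad q(x)=\big(x^2+\tfrac7{16}\big)\big(x+\tfrac74\big).$$

On $(-1/3,-1/4)$ we have $0.7<q<0.9$ and $f'(x)=2x(x^2+7/16)\le-1/4$. If $x_k$ lies in this interval, then so does $x_k+d_k(1)$, and $0<d_k(1)<1/4$. Therefore

$$f(x_k+d_k(1))-f(x_k)\le-\tfrac14d_k(1)\le-\sigma g_k(1)^2 .$$

The unit step is accepted, and $x_{k+1}+\frac14=(1-q(x_k))(x_k+\frac14)$. The result follows by induction. □

The cause is that (5.1) never forces the difference parameter to become small. The line search in [7] contains an additional term proportional to $\|\alpha F_k\|^2$, which excludes this example.

## 6 Conclusions

For nonincreasing parameter sequences, the derivative-free HS type method of [14] has a stationary limit point on all systems satisfying Assumption 3.1 exactly when $\sum\mu_k=\infty$. For small constant $\mu$, its worst-case iteration count has order $\mu^{-1}\eta^{-2}$ as $\eta\to0$. Two questions remain open. We have not determined whether $\liminf$ can be replaced by $\lim$ when $\mu_k\to0$ and $\sum\mu_k=\infty$. Also, the Jacobian in Theorem 4.1 is only Lipschitz at the limit point, and the threshold for analytic systems may be different.
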